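# The Price of Markovianity in Maximum State Entropy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-trial maximum state entropy exploration, an agent maximizes the expected entropy of the states it visits in one episode. Mutti, De Santi and Restelli (2022) showed that Markovian policies are in general suboptimal for this objective, and that exact optimization is NP-hard. They did not determine how the loss scales with the number of states $S$. We show that the worst-case loss is $\Theta(\log\log S)$, on an objective that ranges up to $\log S$. For every environment and horizon, some deterministic Markovian policy has regret at most $9\log\log S+O(1)$ against the best history-dependent policy, and a randomized algorithm finds one in polynomial time. Conversely, there are two-action environments in which every Markovian policy has regret at least $(1-o(1))\log\log S$. The lower bound persists if the policy is given polylogarithmically many bits of memory.

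## 1. Introduction

Maximum State Entropy (MSE) exploration asks an agent to spread its visits evenly over a reward-free environment (Hazan et al., 2019). When the objective is the entropy of the *expected* visitation frequency, Markovian policies are optimal. Mutti et al. (2022) proposed to maximize the expected entropy of the frequency *realized in one episode*. Their main theorem states that some deterministic non-Markovian policy then has zero regret, while Markovian policies have non-negative regret. They also give instance-dependent regret bounds, expressed through the unknown optimal policies, and an NP-hardness result.

Later work extended the separation and the hardness to other objectives (Mutti et al., 2023; Santos et al., 2025), and gave history-dependent approximation algorithms for submodular rewards (Rohwedder & Zenklusen, 2026). To our knowledge, two questions have remained open. How much entropy can the best Markovian policy lose? And can any policy with regret $o(\log S)$ be found in polynomial time?

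A ring of $S$ states, with a uniform start and horizon $S$, illustrates the difficulty. An agent that tosses a coin and keeps walking in the chosen direction obtains entropy $\log S$. The Markovian policy with the same state-action distributions is the simple random walk. It visits $O(\sqrt S)$ states in expectation, and so loses about half of the entropy. On the ring the remedy is to fix the direction before the episode starts. In a stochastic environment, however, the optimal policy reacts to events that cannot be fixed in advance. We show that suitable advance choices, made at every time scale, nevertheless recover almost all of the entropy.

The paper proceeds as follows. Section 3 proves that Markovian policies achieve regret $O(\log\log S)$ in every environment. Section 4 proves a lower bound of the same order, and shows that stationary policies can lose $\Omega(\log S)$. Section 5 turns the upper bound into a polynomial-time algorithm, and Section 6 discusses limitations. Appendix A covers related work and the origin of our tools. Appendix B contains complete versions of all the proofs that are sketched or omitted in the main text.

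## 2. Preliminaries

Logarithms are natural unless a base is shown. We write $[T]=\{0,\dots,T-1\}$, $H$ for the Shannon entropy, and $\|\cdot\|$ for the Euclidean norm.

**Controlled Markov Process.** A CMP consists of $S\ge3$ states, $A$ actions, a transition model $P(y'|y,a)$, and an initial distribution $\mu$. An episode $h$ with horizon $T\ge2$ has states $s_0,\dots,s_{T-1}$ and actions $a_0,\dots,a_{T-1}$. Throughout,
$$m=\lceil\log_2S\rceil\ge2 .$$

**Policies.** A general policy may depend on the whole history. As in Mutti et al. (2022), a *Markovian* policy is a sequence of rules $\pi_t(a|s)$, and it is *stationary* if the rules do not depend on $t$. A policy *with $M$ bits of memory* keeps a word $\sigma_t\in\{0,1\}^M$ and draws $(a_t,\sigma_{t+1})$ from a distribution determined by $(t,s_t,\sigma_t)$. Markovian policies are the case $M=0$.

**Objective and Regret.** Let $d_h(s)=\frac1T\sum_{t\in[T]}\mathbf 1(s_t=s)$, and define
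$$\mathcal E(\pi)=\mathbb E_\pi[H(d_h)],\qquad \mathcal E^*=\max_\pi\mathcal E(\pi),\qquad \mathcal R_T(\pi)=\mathcal E^*-\mathcal E(\pi).$$
The maximum is over all policies. The *regret-to-go* $\mathcal R_{T-t}(\pi,h_t)$ is the same difference when both $\pi$ and its competitor continue a given history $h_t$ ending at time $t$.

**Flows.** A *flow from time $c$* is a sequence of non-negative functions $(g_u)_{c\le u<T}$ such that
$$\sum_a g_{u+1}(y',a)=\sum_{y,a}g_u(y,a)P(y'|y,a).$$
We use two standard facts.

* **(F1)** Let $g$ be a flow of total mass one. Started from the state marginal of $g_c$, the rules $\pi_u(a|y)\propto g_u(y,a)$ have state-action distributions $g_u$. This follows by induction on $u$ (cf. Puterman, 1994, Theorem 5.5.1). We say that $g$ *induces* these rules, which are arbitrary on states of zero mass.
* **(F2)** A Markovian policy is a mixture of deterministic Markovian policies. Indeed, each pair $(t,s)$ occurs at most once in an episode, so all the actions can be drawn in advance.

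## 3. Upper Bound: Non-Markovianity Is Worth $O(\log\log S)$

The following theorem is our main result. It requires no assumption on the transition model or the horizon.

**Theorem 3.1 (Markovian Near-Optimality).** *For every CMP and every horizon $T$, there is a deterministic Markovian policy $\pi$ with*
$$\mathcal R_T(\pi)\le 9\log\lceil\log_2S\rceil+18 .$$

**Corollary 3.2 (Regret-to-go).** *For every time $t$ and state $s$, there is a deterministic Markovian policy $\pi$ such that $\mathcal R_{T-t}(\pi,h_t)\le9\log m+19$ for all histories $h_t$ ending in $s$.*

The intuition is that the current state holds at most $\log S$ nats of information about any earlier state, and a Markov chain can only lose this information. We build a policy that loses some of it whenever the non-Markovian optimum would move between states that carry different information. This can happen only rarely. At the remaining times, the policy spreads out almost as well as the optimum, even conditionally on the earlier state.

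### 3.1. Regret Analysis

We first relax the problem to a linear program. Let $n=\lceil\log_2T\rceil$ and $L=\min\{m,n\}$. Each visit carries a *mark* $k\in\{0,\dots,L\}$, which indicates that the visited state has frequency at most $2^{-k}$. The variables are
$$q_u(y,a,k)\ge0,\qquad p_{c,u}(x,y,a,k)\ge0\qquad(0\le c\le u<T).$$
They stand for the laws of $(s_u,a_u,k_u)$ and $(s_c,s_u,a_u,k_u)$. An omitted argument is summed out, as in $q_u(y)$ or $p_{c,u}(x,y,k)$. The program maximizes
$$V=\frac{\log2}{T}\sum_{u,y,k}k\,q_u(y,k)$$
subject to the following constraints.

* **(P1)** $q_0(y)=\mu(y)$, $\ \sum_xp_{c,u}(x,y,a,k)=q_u(y,a,k)$, and $p_{c,c}(x,y)=0$ for $x\ne y$.
* **(P2)** For all $c,x$, the functions $(y,a)\mapsto p_{c,u}(x,y,a)$ form a flow from time $c$.
* **(P3)** For all $c,x,y$, we have $\sum_{u\ge c}\sum_k2^kp_{c,u}(x,y,k)\le T\,q_c(x)$.

These constraints imply that $q$ is a flow of mass one, and that $p_{c,u}(x,y)$ has marginals $q_c(x)$ and $q_u(y)$.

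**Lemma 3.3 (Relaxation).** *The optimal value satisfies $V^*\ge\mathcal E^*-1.1$.*

Fix a feasible solution of value $V$. Let $\bar\pi$ be the policy induced by $q$, and let $\bar p_{c,u}(x,y,a)$ be the law of $(s_c,s_u,a_u)$ under $\bar\pi$. For a set of states $B$, let $\pi^{c,B}$ be the rules induced by the flow
$$g^{B}_u(y,a)=\sum_{x\in B}p_{c,u}(x,y,a)+\sum_{x\notin B}\bar p_{c,u}(x,y,a),\qquad u\ge c .$$
Given unit vectors $v(x)\in\mathbb R^S$, one per state, a *random cut of $v$* is the following set $B$. With probability $1/2$ it is empty. Otherwise it is $B_\omega=\{x:\langle\omega,v(x)\rangle>0\}$ for a standard Gaussian vector $\omega$.

**Lemma 3.4 (Comparison).** *Let $B$ be a random cut of $v$, and run $\pi^{c,B}$ from an independent state $s_c\sim q_c$. For $u\ge c$, let $R$ be the law of $(s_c,s_u)$, averaged over $B$. Then $s_u\sim q_u$. Moreover, for any fixed unit vectors $v'(y)$,*
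$$\mathbb E_{(x,y)\sim p_{c,u}}\|v(x)-v'(y)\|^2\le22\sqrt{m\;\mathbb E_{(x,y)\sim R}\|v(x)-v'(y)\|^2}.$$

*Proof Sketch.* The mean of $\langle\omega,v(s_c)-v'(s_u)\rangle$ depends only on the two marginals, which (F1) preserves. Averaging this linear quantity over $\omega$ produces squared distances. ∎

We now assemble these rules into a random Markovian policy. Let $K$ be the power of two with $2^{16}m^8\le K<2^{17}m^8$. The *levels* are $j=n-L,\dots,n-1$. For each level, put
$$\ell_j=\max\{1,2^j/K\},\qquad b_j(u)=2^j\lfloor u/2^j\rfloor,\qquad c_j(u)=\ell_j\lfloor u/\ell_j\rfloor .$$
Times in $[T]$ with the same $b_j$ form a level-$j$ *block*, and times with the same $c_j$ form a level-$j$ *cell*. A block consists of at most $K$ cells. For each level $j$ and each start $c$ of a level-$j$ cell, fix unit vectors $v_{j,c}(x)$, to be specified below.

Time $0$ is a *restart*. At a restart $c<T-1$ we choose one *move*, using fresh randomness.

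* Each triple $(c,u,j)$ with $c=c_j(u)<u<T$ is chosen with probability $1/(m^2\ell_j)$. We then draw a random cut $B$ of $v_{j,c}$ and use $\pi^{c,B}$ at times $c,\dots,u-1$. The next restart is $u$.
* With the remaining probability, which is at least $1-1/m$, we use $\bar\pi$ at time $c$. The next restart is $c+1$.

We call the sequence of moves, without the cuts, the *schedule*. Neither the schedule nor the cuts depend on the trajectory, so each realization of them is a Markovian policy.

Let $Q^b$ be the law of this process when it begins with a restart at time $b$ and $s_b\sim q_b$. For $u\ge b$, define the posterior distribution and its unit vector by
$$\rho^b_u(z|y)=Q^b(s_b=z\mid u\text{ is a restart},\ s_u=y),\qquad \phi^b_u(y)=\Big(\sqrt{\rho^b_u(z|y)}\Big)_z .$$
The posterior is an arbitrary distribution when $q_u(y)=0$. We call the vectors *calibrated* if, for all $j$ and $c$,
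$$\mathbb E_{x\sim q_c}\big\|v_{j,c}(x)-\phi^{b_j(c)}_c(x)\big\|^2\le\zeta:=2^{-16}m^{-5}.$$
The posterior $\rho^b_c$ depends only on the vectors used before time $c$. Hence calibrated vectors exist: set $v_{j,c}=\phi_c^{b_j(c)}$ in order of increasing $c$.

**Lemma 3.5 (Slow Posteriors).** *With $b=b_j(u)$ and $c=c_j(u)$, let*
$$\delta_{j,u}=\mathbb E_{(x,y)\sim p_{c,u}}\|\phi^b_c(x)-\phi^b_u(y)\|^2 .$$
*If the vectors are calibrated, then $\frac1T\sum_u\delta_{j,u}\le\frac1{4m^2}$ for every level $j$.*

*Proof Sketch.* The expected divergences between the posteriors at consecutive restarts sum to at most $\log S$. A typical move therefore changes the posterior very little. Lemma 3.4 transfers this property to the couplings $p_{c,u}$. ∎

**Lemma 3.6 (Rounding).** *If the vectors are calibrated, the random Markovian policy $\pi$ satisfies $\mathbb E[\mathcal E(\pi)]\ge V-9\log m-16.8$.*

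*Proof Sketch.* We discard an expected fraction $2/m$ of the time steps. By Lemma 3.5, the remaining steps of each cell obey (P3) up to a factor $4$, conditionally on the first state of the block. The future of any time is covered by at most $m$ blocks and a short remainder. Returns to a state are thus inflated by a factor $O(Km)$, which costs $\log(Km)+O(1)$ in entropy. ∎

Theorem 3.1 follows by applying Lemma 3.6 to an optimal solution, and then using Lemma 3.3 and (F2).

## 4. Lower Bound: Non-Markovianity Can Be Worth $\Omega(\log\log S)$

Mutti et al. (2022) derive positive regret from the randomization of an optimal Markovian policy. By (F2), some optimal Markovian policy is always deterministic, so we use a different argument. It also applies to policies with a small memory.

**Theorem 4.1 (Unavoidable Regret).** *Fix an integer $\alpha\ge1$. For every sufficiently large $S$, there are a CMP with $S$ states and two actions, and a horizon $T\le S$, such that every policy $\pi$ with at most $(\log S)^\alpha$ bits of memory has*
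$$\mathcal R_T(\pi)\ge\log\log S-3\log\log\log S-O_\alpha(1).$$

**Corollary 4.2 (Price of Markovianity).** *The supremum, over CMPs with $S$ states and over horizons, of the regret of the best Markovian policy is $\Theta(\log\log S)$. The same holds for policies with $(\log S)^\alpha$ bits of memory.*

The corollary combines Theorems 3.1 and 4.1. A polylogarithmic memory thus leaves the order of the worst-case regret unchanged. In contrast, the dependence on time is essential.

**Proposition 4.3 (Stationary Policies).** *For infinitely many $S$, there are a deterministic CMP with $S$ states and a horizon for which every stationary policy has regret at least $\frac1{32}\log S-O(1)$.*

### 4.1. Regret Analysis

The notation of this subsection is independent of Section 3.1, and hidden constants may depend on $\alpha$. For a large integer $k$, put
$$g=k^{\alpha+5},\quad\Delta=g^2,\quad N=\Delta^k,\quad\lambda=\log N,\quad\gamma=k\lambda(1+\log\Delta),\quad T=N^2 .$$
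Take a complete $\Delta$-ary tree of height $k$. It has $N$ leaves, at height $0$, and at most $2N$ nodes. Attach to each leaf a *corridor* of $N$ further states. The agent starts at the root, and the two actions work as follows.

* *Up* moves to the parent, or stays in place at the root.
* *Down*, at height $j\ge1$, moves to a uniformly random child with probability $\theta_j=\gamma/(N\Delta^{j-1})$. Otherwise it stays in place.
* *Down*, at a leaf, enters its corridor. The agent then passes through the $N$ corridor states, whatever its actions, and returns to the leaf.

Given $S$, we take the largest $k$ with $N^2+2N\le S$ and add unreachable states. Thus $\log S=\Theta(k\log k)$.

**Lemma 4.4 (Depth-First Search).** *In this CMP, $\mathcal E^*\ge2\lambda-6$.*

An *excursion* of a node is a maximal time interval spent in its subtree, corridors included. Fix a policy. Let $z_j$ be the expected number of excursions of a height-$j$ node, averaged over these nodes. Count the distinct leaves visited in each height-$j$ excursion, and let $Ny_j$ be the expected sum of these counts. Then $y_k\le y_j\le z_j$, and $y_k$ is the expected fraction of leaves visited in the episode.

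**Lemma 4.5 (Overlap).** *Suppose that the policy has $M$ bits of memory, and let $\beta=2+\log(T2^M+1)$. For $1\le j\le k$ with $z_j>0$,*
$$y_{j-1}\ge y_j+\frac{y_j^2}{2z_j}-\frac{\beta}{2g}(z_j+z_{j-1}).$$

*Proof Sketch.* Group the descents from a node into batches of $g$. Given the time and the memory between batches, the batches are independent. This conditioning reveals little about which children a batch enters, so different batches overlap as independent samples do. ∎

Descents are slow, so a policy with high entropy has $\sum_jz_j=O(k\log^2k)$. Lemma 4.5 then forces $y_k=O(\log^2k/k)$. Together with Lemma 4.4, this gives Theorem 4.1 (see Appendix B.2).

## 5. Complexity Analysis

The construction of Section 3 never uses an optimal non-Markovian policy. It only needs a solution of the linear program and approximate posteriors, and both can be computed efficiently.

**Theorem 5.1 (Efficient Planning).** *There is a randomized algorithm that takes a CMP with rational probabilities, a horizon $T$, and $\xi\in(0,1)$, and returns a deterministic Markovian policy $\pi$. With probability at least $1-\xi$,*
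$$\mathcal R_T(\pi)\le9\log\lceil\log_2S\rceil+20 .$$
*The running time is polynomial in $T$, $\log(1/\xi)$, and the encoding length of the CMP.*

*Proof Sketch.* Solve the linear program, and calibrate the vectors by simulation in order of increasing time. Then draw several policies and keep the one with the best estimated entropy. ∎

In particular, the algorithm attains a fraction $1-o(1)$ of the optimal entropy on any family of instances with $\mathcal E^*/\log\log S\to\infty$.

## 6. Discussion and Conclusion

We determined the order of the worst-case advantage of non-Markovian policies in single-trial MSE exploration, and attained that order in polynomial time. Three questions remain.

**The Leading Constant.** Our bounds place it between $1$ and $9$. We did not optimize the constants, and the upper bound improves on the trivial bound $\log S$ only for very large $S$.

**Efficient Use of Memory.** By Theorem 4.1, regret $o(\log\log S)$ requires more than polylogarithmic memory. We do not know whether such regret can be achieved in polynomial time.

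**Unknown Transitions.** Our algorithm needs the transition model. The corresponding learning problem is left open.

## A. Related Work

**Single-Trial Objectives.** The objective and the regret are those of Mutti et al. (2022), although our proofs use none of their lemmas. Mutti et al. (2023) study convex objectives over finitely many trials, and bound the error of the infinite-trials solution by a quantity that decreases with the number of trials. For discounted general utilities, Santos et al. (2025) strictly separate stationary, Markovian and non-Markovian policies, prove NP-hardness, and plan by tree search. Jain et al. (2023) learn history-dependent MSE policies. For the different max@$k$ objective, Poiani et al. (2026) show a constant multiplicative gap between Markovian and history-dependent policies. A qualitative relative of Theorem 3.1 is the existence of $\varepsilon$-optimal memoryless strategies for transience in countable MDPs (Kiefer et al., 2020).

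**Submodular Rewards.** Prajapat et al. (2024) and De Santi et al. (2024) study submodular functions of a trajectory. The closest algorithmic work is by Rohwedder & Zenklusen (2026). For monotone submodular rewards, they obtain an $O(\log T)$-approximation in quasi-polynomial time, and an $O(T^\varepsilon)$-approximation in polynomial time. Their decisions depend on $O(\log T)$ and $O(1/\varepsilon)$ points of the trajectory, respectively. For the logarithm of a coverage reward, these factors amount to additive losses of order $\log\log T$ and $\varepsilon\log T$. For entropy, we obtain a doubly logarithmic loss in polynomial time and without memory. We make no claim about general submodular rewards.

**Origin of the Tools.** Linear programs over joint marginals, combined with a recursive division of time, appear in Rohwedder & Zenklusen (2026). Recursive halving of walks was used earlier by Chekuri & Pál (2005). Random hyperplane cuts are due to Goemans & Williamson (1995). Bounding a typical increment by a total information budget is the idea behind correlation rounding (Barak et al., 2011; Raghavendra & Tan, 2012) and the entropy method for random walks (see Benjamini et al., 2015). In the lower bound, conditioning on the memory between batches is a standard device for space-bounded computation. The final recursion mirrors Kolmogorov's estimate for the survival of a critical branching process.

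## B. Missing Proofs

### B.1. Proofs of Section 3

**Proof of Lemma 3.3.** Run an optimal policy and set
$$k_u=\min\{L,\lfloor\log_2(1/d_h(s_u))\rfloor\}.$$
Let $q_u$ and $p_{c,u}$ be the laws of $(s_u,a_u,k_u)$ and $(s_c,s_u,a_u,k_u)$. Constraint (P1) is immediate. The marks depend on the future, but they are summed out in (P2), which therefore holds. Every episode satisfies $\sum_u2^{k_u}\mathbf 1(s_u=y)\le T$ for every $y$. Multiplying by $\mathbf 1(s_c=x)$ and taking expectations gives (P3).

Since $1/d_h(s_u)\le2^n$, the cap at $L$ can matter only if $L=m$. Hence
$$k_u\log2\ge\min\{\log S,\ \log(1/d_h(s_u))\}-\log2 .$$
Averaging over $u$, and using $w\log(1/w)\le1/e$ with $w=Sd_h(y)$, we get
$$\frac{\log2}T\sum_uk_u\ge H(d_h)-\sum_yd_h(y)\max\Big\{0,\log\frac1{Sd_h(y)}\Big\}-\log2\ge H(d_h)-\frac1e-\log2 .$$
Taking expectations proves the lemma. ∎

**Proof of Lemma 3.4.** For every $B$, the state marginal of $g^B_c$ is $q_c$, so (F1) applies. Each state lies in $B$ with probability $1/4$. Both $p_{c,u}$ and $\bar p_{c,u}$ sum over $x$ to $q_u$. Thus $\mathbb E[g_u^B(y,a)]=q_u(y,a)$, which proves the first claim.

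Write $p=p_{c,u}$, $\bar p=\bar p_{c,u}$, $w(x,y)=v(x)-v'(y)$, and $D(\nu)=\mathbb E_\nu\|w\|^2$. Let $R^\omega$ be the law of $(s_c,s_u)$ under $\pi^{c,B_\omega}$, and let $R'=\mathbb E_\omega R^\omega$. Then $R=(\bar p+R')/2$, so both $D(\bar p)$ and $D(R')$ are at most $2D(R)$.

By (F1), $R^\omega$ has the same two marginals as
$$\nu^\omega(x,y)=\mathbf 1(x\in B_\omega)\,p(x,y)+\mathbf 1(x\notin B_\omega)\,\bar p(x,y).$$
Since $\langle\omega,w\rangle$ is a function of $x$ minus a function of $y$, it has the same mean under $R^\omega$ and $\nu^\omega$. Let $\kappa>0.398$ be the mean of the positive part of a standard normal variable. Rotation invariance gives
$$\mathbb E[\mathbf 1(x\in B_\omega)\,\omega]=\kappa v(x),\qquad\mathbb E[\mathbf 1(x\notin B_\omega)\,\omega]=-\kappa v(x).$$
Also $\langle v(x),w(x,y)\rangle=\|w(x,y)\|^2/2$, because $v(x)$ and $v'(y)$ are unit vectors. Therefore
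$$\mathbb E_\omega\mathbb E_{R^\omega}\langle\omega,w\rangle=\frac\kappa2\big(D(p)-D(\bar p)\big).\tag{1}$$

Let $G$ be the maximum of $|\langle\omega,w\rangle|/\|w\|$ over the at most $S^2$ pairs with $w\neq0$, and let $G=0$ if there are none. Then $\mathbb E e^{G^2/4}\le\sqrt2S^2$. Jensen's inequality gives $\mathbb EG^2\le4\log(\sqrt2S^2)\le7m$. By Cauchy–Schwarz, the left side of (1) is at most $\sqrt{7mD(R')}\le\sqrt{14mD(R)}$. Finally, $D(\bar p)\le\min\{4,2D(R)\}\le\sqrt{8D(R)}$. Hence
$$D(p)\le\sqrt{8D(R)}+\frac2\kappa\sqrt{14mD(R)}\le22\sqrt{mD(R)}.\qquad∎$$

The next two proofs use three properties of the random policy.

**Lemma B.1 (Restarts).**

1. *Under $Q^b$, conditionally on the schedule, $s_u\sim q_u$ for all $u\ge b$.*
2. *Given a restart at $b$, the state $s_b=z$, and everything that happened earlier, the continuation has law $Q^b(\cdot\mid s_b=z)$.*
3. *Under $Q^b$, each $u\ge b$ is a restart with probability at least $1-1/m$. Under $Q^0$, for each $u$, the probability that $u$ and all the times $b_j(u)$ are restarts is at least $1-1/m$.*

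*Proof.* The first claim follows by induction over the moves, using Lemma 3.4 and (F1). The second holds because each move uses fresh randomness.

For the third, consider the event that, for some level $i$, a level-$i$ move starts at $c_i(u)$. Its probability is at most $L/m^2\le1/m$. Any move that jumps over $u$ causes this event. Now suppose that a move $(c,u',i)$ jumps over $b_j(u)$, so that $c<b_j(u)<u'$. Then $b_j(u)$ lies in the level-$i$ cell starting at $c$ and is not a multiple of $\ell_i$. All lengths are powers of two, so $\ell_i>2^j$ and this cell contains the whole level-$j$ block of $u$. Thus $c=c_i(u)$, and the event occurs in this case too. ∎

**Proof of Lemma 3.5.** If $u=c_j(u)$, then $\delta_{j,u}=0$ by (P1). We may therefore assume $\ell_j=2^j/K>1$. Fix a level-$j$ block $J$ with start $b$, and work under $Q^b$.

To each move of any kind, from a restart $c$ to the next restart $u$, assign the quantity
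$$\log\rho^b_c(s_b|s_c)-\log\rho^b_u(s_b|s_u).\tag{2}$$
These quantities are almost surely finite, and their sum telescopes to $-\log\rho^b_{T-1}(s_b|s_{T-1})$. Time $T-1$ is always a restart. The expected sum is thus the conditional entropy of $s_b$ given $s_{T-1}$, which is at most $\log S$.

Condition on a particular move being made, and let $R$ be the law of its endpoint states. By Lemma B.1, $(s_b,s_c,s_u)$ has law $\rho^b_c(z|x)R(x,y)$. The conditional mean of (2) is therefore
$$\mathbb E_R\,\mathrm{KL}\big(\rho^b_c(\cdot|x)\,\big\|\,\rho^b_u(\cdot|y)\big)\ge\mathbb E_R\|\phi^b_c(x)-\phi^b_u(y)\|^2\ge0 .\tag{3}$$
Here we used $\mathrm{KL}(\rho\|\rho')\ge-2\log\sum_z\sqrt{\rho(z)\rho'(z)}\ge\|\sqrt\rho-\sqrt{\rho'}\|^2$.

For $u\in J$ with $u>c_j(u)$, let $\epsilon_u$ be the middle term of (3) for the move $(c_j(u),u,j)$. Put $\epsilon_u=0$ at cell starts. By Lemma B.1(3), each such move is made with probability at least $1/(2m^2\ell_j)$. Hence
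$$\sum_{u\in J}\epsilon_u\le2m^2\ell_j\log S .$$
Since $2^j<T$, there are at most $2T/2^j$ blocks. Summing over them gives
$$\frac1T\sum_{u\in[T]}\epsilon_u\le\frac{4m^2\log S}K\le3\zeta .$$

Apply Lemma 3.4 with $c=c_j(u)$, $v=v_{j,c}$ and $v'=\phi^b_u$. Calibration and the triangle inequality give $(\mathbb E_R\|v-v'\|^2)^{1/2}\le\sqrt{\epsilon_u}+\sqrt\zeta$. For unit vectors we have $\|v-v'\|^2=2-2\langle v,v'\rangle$. Replacing $v$ by $\phi^b_c$ thus changes the left side of Lemma 3.4 by at most $2\sqrt\zeta$. It follows that
$$\delta_{j,u}\le22\sqrt m\,(\sqrt{\epsilon_u}+\sqrt\zeta)+2\sqrt\zeta .$$
By concavity of the square root, the average over $u$ is at most $(22\sqrt3+24)\sqrt{m\zeta}\le64\cdot2^{-8}m^{-2}$. ∎

**Proof of Lemma 3.6.** We add auxiliary variables that are used only in the analysis. Given the whole process, and independently for each $u$, draw a mark $k_u$ with probabilities $q_u(s_u,k)/q_u(s_u)$. Then, for each level $j$, draw a state $x_{j,u}$ with probabilities $p_{c_j(u),u}(x,s_u,k_u)/q_u(s_u,k_u)$. Since $s_u\sim q_u$,
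$$\mathbb E\Big[\frac{\log2}T\sum_uk_u\Big]=V.\tag{4}$$
Write $b=b_j(u)$ and $c=c_j(u)$. We say that $u$ *passes level $j$* if $b$ and $u$ are restarts and
$$\rho^b_u(s_b|s_u)\le4\rho^b_c(s_b|x_{j,u}).\tag{5}$$
A time is *good* if it passes every level. By Lemma B.1(1) and the definitions,
$$Q^b\big(s_b=z,\ x_{j,u}=x,\ s_u=y,\ k_u=k\ \big|\ u\text{ is a restart}\big)=\rho^b_u(z|y)\,p_{c,u}(x,y,k).\tag{6}$$

*Step 1: most times are good.* If $r>4r'\ge0$, then $r\le4(\sqrt r-\sqrt{r'})^2$. By (6), the probability that $b$ and $u$ are restarts but (5) fails is therefore at most $4\delta_{j,u}$. Lemmas B.1(3) and 3.5 give
$$\frac1T\sum_u\Pr(u\text{ is not good})\le\frac1m+\frac L{m^2}\le\frac2m.\tag{7}$$

*Step 2: good times contain few returns.* Let $C$ be a level-$j$ cell with start $c$, inside a block $J$ with start $b$. For all states $z,y$, equations (5), (6) and constraint (P3) yield
$$\begin{aligned}
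\mathbb E_{Q^b}\sum_{u\in C}2^{k_u}\mathbf 1(s_b=z,\ s_u=y,\ u\text{ passes level }j)
&\le4\sum_x\rho^b_c(z|x)\sum_{u\in C}\sum_k2^kp_{c,u}(x,y,k)\\
&\le4T\sum_x\rho^b_c(z|x)\,q_c(x)\\
&=4Tq_b(z).
\end{aligned}$$
The last equality holds because the schedule is independent of $s_b$.

Let $t<b$. If $b$ is not a restart, then $J$ contains no good time. Otherwise, condition on $s_t=y$ and $s_b=z$, apply Lemma B.1(2), and sum over the at most $K$ cells of $J$. This gives
$$\mathbb E\sum_{u\in J,\ u\text{ good}}2^{k_u}\mathbf 1(s_u=s_t)\le4KT.\tag{8}$$

Now fix $t$ and consider all $u\ge t$. Those in the same level-$(n-L)$ block as $t$ have total weight $\sum2^{k_u}\le2^{n-L}2^L<2T$. For any other $u$, take the largest level at which $u$ and $t$ lie in different blocks. At that level, $u$ lies in the block immediately after the block of $t$. These times are thus covered by at most $L$ blocks, each of which satisfies (8). With $\Lambda=5Km$,
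$$\mathbb E\sum_{u\ge t,\ u\text{ good}}2^{k_u}\mathbf 1(s_u=s_t)\le2T+4KLT\le\Lambda T .$$
Let $r_u=|\{t\le u:s_t=s_u\}|$. Summing over $t$ gives
$$\mathbb E\sum_{u\text{ good}}r_u2^{k_u}\le\Lambda T^2.\tag{9}$$

*Step 3: from returns to entropy.* Let $N_y=Td_h(y)$. Then $\sum_u\log r_u=\sum_y\log N_y!\ge\sum_yN_y\log N_y-T$, and so
$$H(d_h)\ge\frac1T\sum_u\log\frac T{r_u}-1 .$$
For a good time, the inequality $\log w\le\log\Lambda+w/\Lambda$ gives
$$\log\frac T{r_u}\ge k_u\log2-\log\Lambda-\frac{r_u2^{k_u}}{\Lambda T}.$$
For any other time, $\log(T/r_u)\ge0\ge k_u\log2-m\log2$. Combining these bounds with (4), (7) and (9), we obtain
$$\mathbb E[H(d_h)]\ge V-\log\Lambda-2-2\log2 .$$
Since $\Lambda<5\cdot2^{17}m^9$, the right side is at least $V-9\log m-16.8$. ∎

**Proof of Corollary 3.2.** Let $d'$ and $d''$ be the visitation frequencies before time $t$ and from time $t$ onwards. The entropy of their mixture satisfies
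$$0\le H(d_h)-\tfrac tTH(d')-\big(1-\tfrac tT\big)H(d'')\le\log2 .$$
The history fixes $d'$. Apply Theorem 3.1 to $H(d'')$, with initial state $s$ and horizon $T-t$. The case $T-t=1$ is trivial. The resulting policy depends only on $(t,s)$, and its regret-to-go is at most $9\log m+18+\log2$. ∎

### B.2. Proofs of Section 4

Let $F$ be the fraction of the episode spent on tree nodes, leaves included.

**Proof of Lemma 4.4.** Consider the following depth-first search. At a new leaf, traverse its corridor once and go up. At a new internal node, keep descending until all its children have been explored, and then go up. A new child is explored recursively, and an old child is left at once.

The complete search traverses every corridor exactly once, so it lasts more than $T$ steps. By the coupon collector bound, it makes at most $\Delta(1+\log\Delta)$ descents from each internal node in expectation. A descent from height $j$ and the matching step up take $1/\theta_j+1\le2/\theta_j$ steps in expectation. Entering the corridors takes $N$ further steps. The expected time that the complete search spends on tree nodes is thus at most
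$$N+\sum_{j=1}^k\frac N{\Delta^j}\,\Delta(1+\log\Delta)\,\frac2{\theta_j}=N+\frac{2T}\lambda\le\frac{3T}\lambda .$$
Hence $\mathbb EF\le3/\lambda$. No corridor state is repeated, so $H(d_h)\ge(1-F)\log T=2\lambda(1-F)$. Taking expectations proves the lemma. ∎

**Proof of Lemma 4.5.** Fix a node $v$ at height $j$. Condition on the past, including the memory, up to a time at which an excursion of $v$ starts. Let $U$ be the number of distinct leaves visited in this excursion. Let $X$ be the number of excursions of children of $v$ that it contains, and let $U'$ be the sum of their numbers of distinct leaves. We first show that
$$\mathbb EU'\ge\mathbb EU+\frac{(\mathbb EU)^2}{2\Delta^j}-\frac{\beta\Delta^{j-1}}2\Big(1+\frac{\mathbb EX}g\Big).\tag{10}$$

Group the child excursions into consecutive batches of $g$, the last of which may be incomplete. Let $C_i$ and $A_i$ be the sets of children and of leaves visited in batch $i$. Let $W_0$ be the pair (time, memory) at the start of the excursion. Let $W_i$ be this pair when the agent returns to $v$ from the $ig$-th child excursion. We put $W_i=\dagger$ if the excursion of $v$ or the episode ends first. Batches after a $\dagger$ are empty. Each $W_i$ takes at most $T2^M+1$ values.

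By the strong Markov property, the law of $(A_i,C_i,W_i)$ given the earlier batches depends only on $W_{i-1}$. Conditionally on the whole sequence $W=(W_i)_i$, the batches are therefore independent, and the law of batch $i$ depends only on $(W_{i-1},W_i)$.

For a leaf $e$ below $v$, let $p_{ie}=\Pr(e\in A_i\mid W)$ and $q_{ie}=1-\prod_{i'\le i}(1-p_{i'e})$. Let $q_e$ be the final value of $q_{ie}$, which is the conditional probability of visiting $e$ in the excursion. Since $q_{ie}-q_{i-1,e}=p_{ie}(1-q_{i-1,e})\le p_{ie}$,
$$\sum_ip_{ie}-q_e=\sum_ip_{ie}q_{i-1,e}\ge\sum_i(q_{ie}-q_{i-1,e})\,q_{i-1,e}\ge\frac12\Big(q_e^2-\sum_ip_{ie}^2\Big).$$
We have $U'\ge\sum_i|A_i|$ and $\mathbb EU=\mathbb E\sum_eq_e$. Summing over the $\Delta^j$ leaves below $v$ and applying Cauchy–Schwarz gives
$$\mathbb EU'\ge\mathbb EU+\frac{(\mathbb EU)^2}{2\Delta^j}-\frac12\,\mathbb E\sum_{i,e}p_{ie}^2.\tag{11}$$

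To bound the last term, condition on a value $W_{i-1}\ne\dagger$ and fix a set $I$ of at most $g$ children. Each descent enters a uniform child, independently of the past. Thus $|C_i\cap I|$ is stochastically dominated by a binomial variable with parameters $g$ and $g/\Delta=1/g$. Consequently $\mathbb E[\exp|C_i\cap I|\mid W_{i-1}]\le\exp(2)$. By Jensen's inequality, for every such $I$,
$$\mathbb E\big[|C_i\cap I|\ \big|\ W\big]\le\log\mathbb E\big[\exp|C_i\cap I|\ \big|\ W_{i-1},W_i\big]\le2-\log\Pr(W_i\mid W_{i-1}).$$
Average this bound over a set $I$ drawn as an independent copy of $C_i$ given $W$. The left side becomes $\sum_{v'}\Pr(v'\in C_i\mid W)^2$, where $v'$ ranges over the children of $v$. Each child $v'$ has $\Delta^{j-1}$ leaves $e$, and each of them satisfies $p_{ie}\le\Pr(v'\in C_i\mid W)$. Hence
$$\sum_ep_{ie}^2\le\Delta^{j-1}\big(2-\log\Pr(W_i\mid W_{i-1})\big).$$
Given $W_{i-1}$, the right side has mean at most $\beta\Delta^{j-1}$. At most $1+X/g$ indices $i\ge1$ have $W_{i-1}\ne\dagger$. Substituting into (11) proves (10).

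Finally, sum (10) over all height-$j$ excursions and take expectations. The expected number of these excursions is $Nz_j/\Delta^j$. The expected totals of $U$, $U'$ and $X$ are $Ny_j$, $Ny_{j-1}$ and $Nz_{j-1}/\Delta^{j-1}$. By Cauchy–Schwarz, the expected total of the terms $(\mathbb EU)^2$ is at least $(Ny_j)^2\Delta^j/(Nz_j)$. Dividing by $N$, we obtain
$$y_{j-1}\ge y_j+\frac{y_j^2}{2z_j}-\frac\beta2\Big(\frac{z_j}\Delta+\frac{z_{j-1}}g\Big).$$
The lemma follows because $\Delta\ge g$. ∎

**Proof of Theorem 4.1.** Let $\pi$ have at most $(\log S)^\alpha$ bits of memory. We claim that
$$\mathcal E(\pi)\le2\lambda-\log k+2\log\log k+O(1).\tag{12}$$
We may assume $\mathcal E(\pi)\ge2\lambda-\log k$. Separating the tree nodes from the corridor states gives
$$H(d_h)\le\log2+F\log(2N)+(1-F)\log N^2\le2\lambda-F\lambda+2 .$$
Thus $\mathbb EF\le(\log k+2)/\lambda$.

Let $f_j$ be the expected fraction of time spent at height $j$. Every excursion at height $j-1$ begins with a descent from height $j$. Hence $Nz_{j-1}/\Delta^{j-1}\le\theta_jTf_j$, that is, $z_{j-1}\le\gamma f_j$. Since $z_k=1$,
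$$Z:=\sum_{j=0}^kz_j\le1+\gamma\,\mathbb EF=O(k\log^2k).$$

Suppose that $y_k\ge1/k$, so that $z_j\ge y_j\ge1/k$ for all $j$. We have $\beta=O((k\log k)^\alpha)$, so $g=k^{\alpha+5}\ge2\beta k^2Z^2$ for large $k$. The error term in Lemma 4.5 is then at most
$$\frac{\beta Z}{2g}\le\frac1{4k^2Z}\le\frac{y_j^2}{4z_j}.$$
It follows that $y_{j-1}\ge y_j\,(1+y_j/(4z_j))$. Using $y_j\le z_j$, we get
$$\frac1{y_j}-\frac1{y_{j-1}}\ge\frac1{4z_j+y_j}\ge\frac1{5z_j}.$$
Summing over $j=1,\dots,k$ and applying Cauchy–Schwarz gives $1/y_k\ge k^2/(5Z)$. In every case, therefore,
$$y_k\le\max\{1/k,\ 5Z/k^2\}=O(\log^2k/k).$$

The expected number of distinct states visited is at most $2N+N^2y_k$. Entropy is at most the logarithm of the support size, so Jensen's inequality yields (12). By Lemma 4.4, the regret is at least $\log k-2\log\log k-O(1)$. The theorem follows from $\log S=\Theta(k\log k)$. ∎

**Proof of Proposition 4.3.** Let $r$ be a multiple of $4$. The agent starts at a hub. One action runs around a cycle of $r$ states, hub included. The other enters a path of $r^2$ new states, the last of which is absorbing. Actions have no effect elsewhere. Thus $S=r^2+r$, and we take $T=2r^2$.

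Let $G$ be the number of laps before the agent enters the path. Choosing $G=r$ gives entropy at least $\frac32\log r$, by concavity. For general $G$, put $\tau=\min\{1,G/(2r)\}$. Splitting the episode into the laps, the next $r^2$ steps, and the remainder gives
$$H(d_h)\le\log3+\big(\tau+2\min\{\tfrac12,1-\tau\}\big)\log r=\log3+\big(\tfrac32-|\tau-\tfrac12|\big)\log r .$$
Under a stationary policy, $G$ is geometric or infinite, so $\Pr(G=i)$ is non-increasing in $i$. Hence $\Pr(|G-r|<r/4)\le\Pr(G<r/2)$. These two events are disjoint, so the first has probability at most $1/2$. Outside it, $|\tau-\frac12|\ge\frac18$. The regret is therefore at least $\frac1{16}\log r-\log3$. ∎

### B.3. Proofs of Section 5

**Proof of Theorem 5.1.** After dividing the objective by $\log2$, the linear program is rational and has $O(T^2S^2Am)$ variables and constraints. We solve it in polynomial time. For any $c$ and $B$, the rules $\pi^{c,B}$ can then be computed in polynomial time.

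We choose the vectors in order of increasing $c$. Fix $(j,c)$ and let $b=b_j(c)$. The vectors already chosen determine
$$\nu(z,x)=q_c(x)\,\rho^b_c(z|x).$$
To sample from $\nu$, simulate $Q^b$ up to time $c$, and keep $(s_b,s_c)$ if $c$ is a restart. By Lemma B.1(3), a run is kept with probability at least $1/2$.

Let $\hat\nu$ be the empirical law of the kept samples. Let $\hat\rho(\cdot|x)$ be its conditional law, chosen arbitrarily for unobserved $x$, and set $v_{j,c}(x)=\sqrt{\hat\rho(\cdot|x)}$. Then
$$\mathbb E_{x\sim q_c}\|v_{j,c}(x)-\phi^b_c(x)\|^2\le\sum_xq_c(x)\,\|\hat\rho(\cdot|x)-\rho^b_c(\cdot|x)\|_1\le2\|\hat\nu-\nu\|_1 .$$
By Hoeffding's inequality, polynomially many runs estimate all the entries of $\nu$ within $\zeta/(2S^2)$, except with probability $1/(100m^2T)$. There are at most $mT$ pairs $(j,c)$. The vectors are therefore calibrated with probability at least $1-1/(100m)$.

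Next, draw the random policy of Section 3.1 with fresh randomness, and draw its actions in advance as in (F2). Gaussian vectors enter the procedure only through polynomially many signs of $\langle\omega,v(x)\rangle$. Each of these inner products is standard normal, so it lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon$. All other random choices have rational probabilities. Polynomially many bits of precision thus implement the whole procedure within total variation distance $1/(100m)$.

Regret always lies in $[0,m]$. By Lemmas 3.3 and 3.6, the resulting deterministic Markovian policy has expected regret at most
$$9\log m+17.9+0.02<r:=9\log m+18 .$$
By Markov's inequality, its regret is at most $r+1$ with probability at least $1/(r+1)$. Among $\lceil(r+1)\log(2/\xi)\rceil$ independent repetitions, one therefore has regret at most $r+1$, except with probability $\xi/2$.

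Finally, estimate the value of every candidate within $1/2$ by simulation. Since $0\le H(d_h)\le m$, polynomially many episodes suffice for a total failure probability of $\xi/2$. The candidate with the best estimate has regret at most $r+2$. ∎
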